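# Degeneracy and Uniqueness of $L_1$ Estimates for Random Discrete Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unconstrained $L_1$ estimation problem with $m$ observations and a large number $n$ of variables. The design has independent entries from a fixed symmetric distribution on a finite set of integers, for example random signs. The errors are arbitrary but independent of the design. For $2n\le m\le\exp(n^{1/11})$ we show that, with high probability, the estimate (with ties broken lexicographically) either equals the true parameter or is nondegenerate. In the second case it fits exactly $n$ observations, and all other residuals are at least the estimation error divided by a polynomial in $m$. When $m/n$ is also bounded, the estimate is unique, apart from an exponentially small probability. These results hold even when the problem has many degenerate base points.

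**Key words:** $L_1$ estimation, least absolute deviations, degeneracy, uniqueness, discrete design, Littlewood–Offord problem.

**AMS subject classifications:** 62J05, 90C05, 60B20

**Abbreviated title:** $L_1$ estimates for discrete designs

## 1. Introduction

Consider the linear model
$$b_i=a_i^T\beta+\epsilon_i,\qquad i=1,\dots,m .$$
An $L_1$ estimate of $\beta$ is a solution of
$$\text{minimize}\quad S(x)=\sum_{i=1}^m|r_i(x)|,\qquad r_i(x)=a_i^Tx-b_i,\quad x\in\mathbb R^n. \tag{1.1}$$

The classical algorithms for (1.1) move between base points, at which $n$ independent equations are satisfied (see [1,2]). A base point is degenerate if further residuals vanish there. The usual multiplier test may then fail to recognize a solution, and the algorithm may cycle. Shi and Lukas [13] overcome this with a recursive sequence of derived $L_1$ problems. In their randomly generated regression problems [13, Example 5.3], the only degenerate point detected was the exact fit to error-free data. This raises the question of when the estimate can be degenerate for any other reason.

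If the data have a joint density, the estimate is almost surely unique and nondegenerate. Much of the theory relies on general position of this kind (see [9], and [14] for the lasso, where discrete predictors are identified as the difficult case). But degeneracy is mainly a concern for discrete data, where that argument is not available. Deterministic uniqueness criteria are known for related problems [11], but they do not say how often uniqueness holds. The theory of exact recovery [3,4] describes when the estimate equals $\beta$, but not whether it is degenerate otherwise.

The closest results for discrete data concern a single square matrix. A random $n\times n$ sign matrix is singular with exponentially small probability (Kahn, Komlós and Szemerédi [8]), and Rudelson and Vershynin [10] gave a quantitative form of this. Tikhomirov [15] found the rate $(1/2+o(1))^n$, and a recent preprint of Hu, Song and Wu [7] gives the asymptotic value $(2+o(1))n^22^{-n}$. These bounds do not control the optimal basis, which the data select from about $4^n$ possibilities when $m=2n$, and from far more when $m$ is larger. Indeed, general position can fail with high probability (Example 6.1).

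In this paper we show that, for a symmetric random discrete design in high dimension, exact recovery is essentially the only cause of degeneracy at the estimate. Theorem 2.1 gives this in quantitative form for every fixed error vector and all $2n\le m\le\exp(n^{1/11})$. Theorem 2.2 gives uniqueness when $m/n$ is bounded. We do not prove uniqueness for larger $m$, where Theorem 2.1 refers to the lexicographically least solution. Nor do we treat constraints, or the intermediate iterates of an algorithm.

Section 2 states the results. Section 3 shows that an optimal base point other than $\beta$ has no arithmetic structure. We use the compressible vectors, least common denominators and lattice nets of [10]. The new step is to weight each basis by its probability of being optimal, which cancels the dependence on $m$ up to logarithms. Section 4 proves Theorem 2.1 by permuting entries among a few nonbasic rows. This plays the part of deleting a redundant constraint in the backwards analysis of linear programs [12]. Section 5 proves Theorem 2.2 by leaving out one predictor, a device used for smooth robust regression in [5]. Section 6 gives examples.

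## 2. Optimality conditions and the main results

Let $A$ be the matrix with rows $a_i^T$, and let $A_I$ consist of the rows indexed by $I$. Norms are Euclidean or spectral. The active set at $x$ is $\mathcal A(x)=\{i: r_i(x)=0\}$.

**Definition 2.1** A point $x$ is a *base point* if $A_{\mathcal A(x)}$ has rank $n$. It is *degenerate* if also $|\mathcal A(x)|>n$. We write $\operatorname{gap}(x)$ for the $(n+1)$-th smallest of the numbers $|r_i(x)|$, so a base point is degenerate exactly when $\operatorname{gap}(x)=0$.

If $A$ has rank $n$, the solutions of (1.1) form a nonempty polytope whose vertices are base points. We denote its lexicographically least point, which is a vertex, by $\hat x$. By subdifferential calculus, $x$ minimizes $S(x)+p^Tx$ if and only if there are multipliers $\lambda\in[-1,1]^m$ with
$$p+A^T\lambda=0,\qquad \lambda_i=\operatorname{sign}r_i(x)\ \text{ whenever } r_i(x)\ne0. \tag{2.1}$$

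We need a rule that assigns signs to surplus active rows. Suppose $A$ has integer entries, and fix $\eta\in\mathbb R^m$ with rationally independent entries. A *basis* is a set $B$ of $n$ indices with $A_B$ nonsingular. Put $x_B=A_B^{-1}b_B$ and $y_B=A_B^{-1}\eta_B$, and for $i\notin B$ let
$$\sigma_i^B=\begin{cases}\operatorname{sign}r_i(x_B),& r_i(x_B)\neq0,\\ \operatorname{sign}(a_i^Ty_B-\eta_i),&r_i(x_B)=0.\end{cases}$$
Then $\sigma_i^B=\pm1$, and $\sigma_i^B$ involves only row $i$ and the rows in $B$.

**Lemma 2.1** *If a base point $x$ minimizes $S(x)+p^Tx$, there is a basis $B$ with $x_B=x$ such that (2.1) holds with $\lambda_i=\sigma_i^B$ for all $i\notin B$.*

**Proof.** Let $\mathcal A=\mathcal A(x)$ and consider
$$y\mapsto\Big(p+\sum_{i\notin\mathcal A}\operatorname{sign}r_i(x)\,a_i\Big)^Ty+\sum_{i\in\mathcal A}|a_i^Ty-\eta_i| .$$
This differs by a bounded amount from the directional derivative of the objective at $x$, which is nonnegative. So it is bounded below, and it attains its minimum at $y_B$ for some basis $B\subseteq\mathcal A$. Its optimality condition at $y_B$ is the assertion. ■

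A basis is called *optimal* if it has the property in Lemma 2.1 with $p=0$.

**Assumption.** *The entries of $A$ are independent copies of a bounded, symmetric, integer valued random variable $\zeta$ that is not identically zero. The vectors $\beta$ and $\epsilon$ are arbitrary and fixed.*

Random errors independent of $A$ are covered by conditioning. Throughout,
$$L=1+\log(m/n).$$

**Theorem 2.1** *There are $c,C,n_0>0$, depending only on the law of $\zeta$, with the following property. Let $n\ge n_0$, $2n\le m\le\exp(n^{1/11})$ and $t\ge0$. Then, with probability at least*
$$1-CL^Cmt-\exp(-cn/L^9),$$
*$A$ has rank $n$ and either $\hat x=\beta$ or $\operatorname{gap}(\hat x)>t\|\hat x-\beta\|$. In particular, $\hat x$ is degenerate and different from $\beta$ with probability at most $\exp(-cn/L^9)$.*

**Theorem 2.2** *For every $K\ge2$ there are $c,n_0>0$, depending only on $K$ and the law of $\zeta$, such that for $n\ge n_0$ and $2n\le m\le Kn$ the solution of (1.1) is unique with probability at least $1-e^{-cn}$.*

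**Corollary 2.1** *In the setting of Theorem 2.2, the following holds for each $t\ge0$ with probability at least $1-Ct-e^{-cn}$, where $c$ and $C$ depend on $K$ and the law of $\zeta$. The solution $\hat x$ is unique. Unless $\hat x=\beta$, it has exactly $n$ active equations, their multipliers satisfy $|\lambda_i|<1$, and all other residuals exceed $t\|\hat x-\beta\|/n$ in absolute value.*

This follows from the two theorems, since at a nondegenerate solution an active multiplier equal to $\pm1$ gives an edge on which $S$ is constant. ■

**Remark 2.1** The results also cover a model with an intercept, $n-1$ independent uniform $\pm1$ predictors, and independent symmetric errors that are independent of the predictors. Multiply equation $i$ by the sign of $\epsilon_i$, using a fair random sign if $\epsilon_i=0$, and condition on the numbers $|\epsilon_i|$. The function $S$ is unchanged and the rows become uniform on $\{\pm1\}^n$.

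## 3. Arithmetic structure of optimal base points

### (I) Notation and small ball estimates

By translating $x$, changing signs of equations and reordering them, we may assume from now on that
$$\beta=0,\qquad b=\epsilon,\qquad 0\le\epsilon_1\le\dots\le\epsilon_m .$$
We take $n$ large and $2n\le m\le\exp(n^{1/11})$, so $L\le n^{1/11}$. The positive constants $c,C$ depend on the law of $\zeta$ and may change from line to line. The letter $a$ denotes a fresh vector of independent copies of $\zeta$, of the appropriate dimension.

Let $\langle v\rangle$ be the distance from a number or vector $v$ to the integer lattice. Let $h$ be the greatest common divisor of the differences of values of $\zeta$, and put
$$\chi(t)=\exp(2\pi\sqrt{-1}\,t/h),\qquad Q(X,u)=\sup_yP(|X-y|\le u).$$
We use the following standard facts:
$$|E\chi(t\zeta)|\le\exp(-c\langle t\rangle^2), \tag{3.1}$$
$$Q(X,u)\le Cu\int_0^{1/u}|E\chi(tX)|\,dt, \tag{3.2}$$
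$$\sup_yE\exp\big(-(X-y)^2/(2u^2)\big)\le CQ(X,u), \tag{3.3}$$
$$P(a^Tv>c\|v\|)\ge c\qquad(v\ne0). \tag{3.4}$$
The first holds for every nonconstant lattice distribution of span $h$. The second is Esseen's inequality [6], and the third follows by summing over intervals of length $u$. The fourth is the Paley–Zygmund inequality combined with symmetry. For independent $Z_l$, Markov's inequality gives
$$P\Big(\sum_lZ_l^2\le Mu^2\Big)\le e^M\prod_lE\exp(-Z_l^2/u^2). \tag{3.5}$$

The next definition and lemma are variants of those in [10].

**Definition 3.1** Let $0<\kappa<1$, $s\le k$ and $1\le\alpha^2\le s/2$. A vector $v\in\mathbb R^k$ is *spread* if deleting any set of at most $s$ coordinates leaves a vector of norm greater than $\kappa\|v\|$. Its *denominator* is
$$D(v)=\min\{t\ge\sqrt s/4:\ \langle tv/\|v\|\rangle\le\alpha\}.$$

**Lemma 3.1** *(1) Let $v$ be a spread unit vector, $T$ a set of at most $\alpha^2$ coordinates, $\theta>0$ and $u\ge1/D(v)$. Then*
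$$u\int_0^{1/u}\exp\Big(-\theta\sum_{j\notin T}\langle tv_j\rangle^2\Big)dt\le\frac u{\kappa\sqrt\theta}+e^{-\theta\alpha^2/2}.$$
*In particular,*
$$Q(a^Tv,u)\le C\big(u/\kappa+e^{-c\alpha^2}\big). \tag{3.6}$$

*(2) Let $R>0$ and $D\ge\sqrt s/4$. Let $\mathcal X$ be any set of vectors with $R\le\|v\|\le2R$ and $D\le D(v)\le2D$. Then $\mathcal X$ contains a $(14\alpha R/D)$-net of at most $CD(CD/\sqrt s)^k$ points.*

**Proof.** (1) Outside its $\lfloor s/2\rfloor$ largest coordinates, $v$ satisfies $v_j^2\le2/s$. For $0\le t\le\sqrt s/4$ these coordinates have $\langle tv_j\rangle=t|v_j|$, so the sum is at least $\kappa^2t^2$. For $\sqrt s/4\le t<D(v)$ it is at least $\alpha^2-|T|/4\ge\alpha^2/2$. Integration gives the bound, and (3.6) follows from (3.1) and (3.2).

(2) Write $v=\tau(z+w)$, where $\tau=\|v\|/D(v)\le2R/D$, $z\in\mathbb Z^k$ and $\|w\|\le\alpha$. Then $\|z\|\le5D$, which leaves at most $(C+CD/\sqrt k)^k\le(CD/\sqrt s)^k$ choices of $z$. Round $\tau$ down to a multiple $\tau'$ of $R/D^2$, for which there are at most $2D+1$ choices. Then $\|v-\tau'z\|\le7\alpha R/D$. Choose one point of $\mathcal X$ for each pair $(\tau',z)$ that occurs. ■

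### (II) Minimizers are spread

For vectors in $\mathbb R^n$ we use the parameters
$$N=\big\lfloor c_1\sqrt{mn/L}\big\rfloor,\qquad\kappa=\frac{c_2}{\sqrt L},\qquad s=\frac{c_3n}{L^2},\qquad\alpha=\frac{c_4\sqrt n}{L^4},$$
where $c_1,\dots,c_4$ are chosen sufficiently small, in this order. Since $m/n\ge L$, we have $c_1n/2\le N\le m/2$. Let $g=\sum_ia_i$.

**Lemma 3.2** *There is an event $\mathcal G$ of probability at least $1-e^{-cn/L}$ on which the following hold, with constants independent of $c_1,\dots,c_4$.*

1. *$A$ has rank $n$, and $\|A_I\|^2\le C\big(n+|I|\log(em/|I|)\big)$ for every nonempty $I$.*
2. *$c\sqrt{mn}\le\|g\|\le C\sqrt{mn}$.*
3. *Every unit vector $x$ that is not spread satisfies $g^Tx\le C\kappa\sqrt{mn}$ and $\sum_{i\le N}(a_i^Tx)_+\ge cN$.*

**Proof.** A vector in a fixed subspace of dimension less than $n$ is determined by fewer than $n$ of its coordinates. So each column lies in the span of the preceding ones with probability at most $e^{-c(m-n)}$, which gives the rank. By [16, Theorem 4.4.5],
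$$P\big(\|A_I\|>C(\sqrt n+\sqrt{|I|}+z)\big)\le2e^{-z^2}.$$
Take $z^2=n+2|I|\log(em/|I|)$ and sum over $I$ to obtain (1). The coordinates of $g/\sqrt m$ are independent and subgaussian with variance $E\zeta^2$, so Bernstein's inequality gives (2).

A unit vector that is not spread is within $2\kappa$ of a unit vector with at most $s$ nonzero coordinates. Hence it is within $3\kappa$ of a fixed set of at most $(3en/(s\kappa))^s$ unit vectors. For each $v$ in this set, Hoeffding's inequality gives $g^Tv\le\kappa\sqrt{mn}$ except with probability $e^{-c\kappa^2n}$. By (3.4) and Chernoff's inequality, $\sum_{i\le N}(a_i^Tv)_+\ge cN$ except with probability $e^{-cN}$. A union bound applies when $c_3$ is small.

Finally, moving from $v$ to $x$ changes the first quantity by at most $3\kappa\|g\|$. By (1), it changes the second by at most
$$3\kappa\sqrt N\,\|A_{\{1,\dots,N\}}\|\le Cc_2N/\sqrt{c_1}.$$
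This proves (3) when $c_2$ is small. ■

**Lemma 3.3** *On $\mathcal G$, every nonzero minimizer of $S$ is spread.*

**Proof.** Let $x\ne0$ be a minimizer with multipliers $\lambda$, and put $\mu_i=(1+\lambda_i)/2\in[0,1]$. Then $A^T\mu=g/2$ and $\mu_ir_i(x)=(r_i(x))_+$, so
$$\tfrac12g^Tx=\sum_i\mu_ia_i^Tx=\sum_i\big[(a_i^Tx-\epsilon_i)_++\mu_i\epsilon_i\big]. \tag{3.7}$$
All terms in these sums are nonnegative.

Suppose $\sum_i\mu_i\le2N$. Then $\mu$ is a convex combination of indicator vectors of sets of size at most $2N$. Lemma 3.2(1) gives
$$\|g\|^2\le CN\big(n+2N\log(em/2N)\big)\le C\big(c_1+c_1^2\log(e/c_1)\big)mn,$$
which contradicts Lemma 3.2(2) for small $c_1$.

Therefore $\sum_{i>N}\mu_i\ge N$, and so $\sum_i\mu_i\epsilon_i\ge N\epsilon_N$. For $i\le N$ we have $(a_i^Tx-\epsilon_i)_+\ge(a_i^Tx)_+-\epsilon_N$. Thus (3.7) yields
$$\tfrac12g^Tx\ge\sum_{i\le N}(a_i^Tx)_+ .$$
If $x$ were not spread, Lemma 3.2(3) would give $C\kappa\sqrt{mn}\ge cN$. This is false when $c_2/c_1$ is small. ■

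We now fix $c_1,c_2,c_3$. Constants may depend on them, but not on $c_4$ until it is fixed in Theorem 3.1.

### (III) The probabilities of being active and of being optimal

Define the deterministic function
$$\Pi(x)=n+\sum_{i=1}^mP(a^Tx>\epsilon_i).$$
The next lemma shows that $\Pi(x)$, rather than $m$, is the effective number of rows that can be active at $x$. Put $u_*=\exp(-c_5\alpha^2/L)$, where $c_5$ is a sufficiently small constant.

**Lemma 3.4** *Let $v\in\mathbb R^n$ be a spread unit vector, $X=a^Tv$ and $y\in\mathbb R$. Then*
$$P(X\ge y)\le CL\,P(X>y)+n/m. \tag{3.8}$$
*If $\max\{1/D(v),u_*\}\le u\le cL^{-3/2}$, then also*
$$E\exp\big(-(X-y)^2/u^2\big)\le CL^2u\,\big(P(X>y)+n/m\big). \tag{3.9}$$

**Proof.** Let $\ell=\lceil2L\rceil$, so that $2^{1-\ell}\le n/m$. Assign the coordinates independently and uniformly to $\ell$ blocks, and write $X=X_1+\dots+X_\ell$ accordingly.

Outside the $\lfloor s\rfloor$ largest coordinates, each $v_j^2$ is at most $1/s$ and their sum exceeds $\kappa^2$. By Chebyshev's inequality, every block of $v$ has squared norm at least $\kappa^2/(2\ell)$, except with probability $4\ell^2/(s\kappa^2)=o(1)$.

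By (3.1), the average of $|E\chi(tX_l)|$ over assignments is at most
$$\prod_j\Big(1-\frac{1-e^{-c\langle tv_j\rangle^2}}{\ell}\Big)\le\exp(-c\langle tv\rangle^2/\ell).$$
For $u$ as in (3.9), it follows from (3.2) and Lemma 3.1(1) that the average of $Q(X_l,u)$ is at most $CLu$. By Markov's inequality we can fix an assignment that satisfies the bound on the block norms and, when proving (3.9), also
$$\sum_lQ(X_l,u)\le CL^2u. \tag{3.10}$$

By (3.4), $P(X_l>\Delta)\ge c$ for every $l$, with $\Delta=c/L$. Independence then gives
$$P(X-X_l\ge y-\Delta)\le CP(X>y).$$
If $X\ge y-\Delta$, then either $X-X_l\ge y-\Delta$ for some $l$, or $X_2,\dots,X_\ell$ are all positive. The last event has probability at most $n/m$. This proves (3.8).

For (3.9), put $W=\exp(-(X-y)^2/u^2)$. On the event $X-X_l\ge y-\Delta$, integrate first over $X_l$ and use (3.3). The contribution to $EW$ is at most $CQ(X_l,u)P(X>y)$. In the same way, the event that $X_2,\dots,X_\ell$ are positive contributes at most $CQ(X_1,u)n/m$. On the remaining event $X<y-\Delta$ we have
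$$W\le e^{-\Delta^2/(2u^2)}\sqrt W\le(n/m)\sqrt W,$$
so this event also contributes at most $CQ(X_1,u)n/m$. Now apply (3.10). ■

The probability of being optimal decreases with the same quantity $\Pi(x)$.

**Lemma 3.5** *Fix $B$ and condition on a nonsingular $A_B$ for which $x=x_B$ is spread. The probability that $B$ is optimal and $\mathcal G$ occurs is at most*
$$\big(C\sqrt L\,n/\Pi(x)\big)^n.$$

**Proof.** Let $C_1$ be a large constant.

(i) Suppose $\Pi(x)\ge C_1\sqrt{mn}$. Count the rows $i\notin B$ with $a_i^Tx>\max\{\epsilon_i,c\|x\|\}$. By (3.4), their expected number is at least $c(\Pi(x)-2n)$. If $x$ is optimal and $\mathcal G$ occurs, (3.7) shows that there are at most $C\sqrt{mn}$ of them. For large $C_1$, Chernoff's inequality bounds the probability by $e^{-c\Pi(x)}\le(Cn/\Pi(x))^n$.

(ii) Suppose $\Pi(x)<C_1\sqrt{mn}$. It suffices to prove the bound $(CLn/m)^{n/2}$. This is trivial when $m/n$ is bounded, so we may assume that $m/n$ is large. Let $p_0$ be a small constant. By (3.8),
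$$\sum_iP(a^Tx\ge\epsilon_i)\le CL\,\Pi(x)\le p_0m/4.$$
The vectors $Y_i=\sigma_i^Ba_i$, $i\notin B$, are independent. Since $m-n\ge m/2$, at least $m/4$ of them satisfy $P(Y_i=-a_i)\ge1-p_0$.

Let $Y$ be one of these, and let primes denote independent copies. For $\xi\in\mathbb R^n$ put
$$Z(w)=1-\cos(2\pi\xi^Tw/h),\qquad f(\xi)=\min\{1,\langle\xi\rangle^2\}.$$
By (3.1), $EZ(a-a')\ge cf(\xi)$. The vector $(a-a')/h$ is integral, so we may reduce $\xi$ modulo $\mathbb Z^n$ and use fourth moments to get $EZ(a-a')^2\le Cf(\xi)^2$. As $Z$ is nonnegative and even, the Cauchy–Schwarz inequality gives, for small $p_0$,
$$1-|E\chi(\xi^TY)|^2=EZ(Y-Y')\ge EZ(a-a')-\big(2p_0\,EZ(a-a')^2\big)^{1/2}\ge cf(\xi).$$
Hence $G=\sum_{i\notin B}Y_i$ satisfies $|E\chi(\xi^TG)|\le e^{-cmf(\xi)}$.

If $B$ is optimal and $\mathcal G$ occurs, then $\|G\|\le\sqrt n\|A_B\|\le\omega\sqrt n$, where $\omega=C\sqrt{nL}$. Let $\xi$ have independent centred normal coordinates with standard deviation $h/(2\pi\omega)$. Their densities modulo 1 are at most $C\omega$. Therefore
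$$
\begin{aligned}
P(\|G\|\le\omega\sqrt n)&\le e^{n/2}Ee^{-\|G\|^2/(2\omega^2)}=e^{n/2}E_\xi E\chi(\xi^TG)\\
&\le e^{n/2}\big[(C\omega/\sqrt m)^n+e^{-cm}\big]\le(CLn/m)^{n/2}.\qquad■
\end{aligned}
$$

### (IV) Optimal base points have large denominators

**Theorem 3.1** *If $c_4$ is sufficiently small, then with probability at least $1-e^{-cn/L}$ the event $\mathcal G$ occurs and every optimal base point $x\ne0$ is spread, with*
$$D(x)\ge1/u_*=\exp(c_5c_4^2\,n/L^9).$$

**Proof.** Divide the spread vectors with $D(x)<1/u_*$ into dyadic classes
$$\mathcal X=\{x\text{ spread}:\ R\le\|x\|\le2R,\ \ D\le D(x)\le2D,\ \ H\le\Pi(x)\le2H\},$$
where $\sqrt s/4\le D\le1/u_*\le e^n$ and $n\le H\le m+n$.

Every basis has $\|A_B\|\le Cn$ and $|\det A_B|\ge1$. So the norm of a nonzero base point is within a factor $(Cn)^{n+1}$ of some positive $\epsilon_i$. Thus a deterministic list of $Cmn\log n$ values of $R$ suffices, and there are fewer than $e^n$ classes to consider.

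Fix a class and a net $\mathcal N\subseteq\mathcal X$ from Lemma 3.1(2). Suppose $x_B\in\mathcal X$ and $\|A_B\|\le C\sqrt{nL}$, the latter bound being valid on $\mathcal G$. Then some $x_0\in\mathcal N$ satisfies
$$\sum_{i\in B}r_i(x_0)^2\le nu^2\|x_0\|^2,\qquad u=C\sqrt L\,\alpha/D.$$
Here $1/D\le u\le Cc_4L^{-5/2}$, so (3.9) applies to $x_0/\|x_0\|$ and gives
$$\sum_{i=1}^mE\exp\big(-r_i(x_0)^2/(u^2\|x_0\|^2)\big)\le CL^2uH.$$
By (3.5), the expected number of such bases is at most
$$|\mathcal N|\,e^n\frac{(CL^2uH)^n}{n!}\le CD\Big(\frac{CL^{7/2}\alpha H}{n^{3/2}}\Big)^n.$$
Whether a basis is counted here depends only on $A_B$. So, by Lemma 3.5, the probability that $\mathcal G$ occurs and one of these bases is optimal is at most
$$CD\big(CL^4\alpha/\sqrt n\big)^n=CD(Cc_4)^n\le e^{-2n}$$
for small $c_4$. Summing over the classes and using Lemmas 2.1, 3.2 and 3.3 completes the proof. ■

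## 4. Probability of degeneracy

By Theorem 3.1, a fresh row is unlikely to be nearly active at $\hat x$. The actual rows are not fresh, since each of them influences $\hat x$. However, nonbasic rows enter the optimality condition only through their signed sum.

For a set $J$ of indices and signs $\sigma\in\{\pm1\}^J$, define
$$S_{J,\sigma}(x)=\sum_{k\notin J}|r_k(x)|+\sum_{k\in J}\sigma_kr_k(x).$$

**Lemma 4.1** *If $A$ has rank $n$, there is a basis $B$ with $x_B=\hat x$ and the following property. For every $J$ disjoint from $B$, the point $\hat x$ is the lexicographically least minimizer of $S_{J,\sigma}$, where $\sigma_k=\sigma_k^B$.*

**Proof.** Let $p_\tau=(\tau,\tau^2,\dots,\tau^n)^T$. For small $\tau>0$, the function $S(x)+p_\tau^Tx$ has its minimum at a base point. Comparison of the finitely many base points shows that this point is $\hat x$. One basis $B$ from Lemma 2.1 serves for a sequence $\tau\to0$.

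The same multipliers show that $\hat x$ minimizes $S_{J,\sigma}(x)+p_\tau^Tx$ along this sequence. Hence $\hat x$ minimizes $S_{J,\sigma}$. Any other minimizer $x$ satisfies $p_\tau^T(x-\hat x)\ge0$ for arbitrarily small $\tau$, and so is lexicographically greater. ■

**Proof of Theorem 2.1.** Let $q=\lceil C_2\log(2L)\rceil$, with $C_2$ large. Consider triples $(i,J,\sigma)$ with $i\in J$, $|J|=q$ and $\sigma\in\{\pm1\}^J$. Let $F(i,J,\sigma)$ be the event that $S_{J,\sigma}$ has a lexicographically least minimizer $x$, and that
$$x\text{ is spread},\qquad D(x)\ge1/u_*,\qquad|r_i(x)|\le t\|x\|.$$

Suppose that the conclusion of Theorem 3.1 holds, that $\hat x\ne0$ and that $\operatorname{gap}(\hat x)\le t\|\hat x\|$. Take $B$ from Lemma 4.1. Some $i\notin B$ has $|r_i(\hat x)|\le t\|\hat x\|$, so at least $\binom{m-n-1}{q-1}$ of the events $F$ occur. There are $m2^q\binom{m-1}{q-1}$ triples, and $m-n-q\ge m/3$. By Markov's inequality, the failure probability in the theorem is at most
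$$e^{-cn/L}+6^qm\max P(F(i,J,\sigma)). \tag{4.1}$$

Fix a triple. By symmetry, the entries $\sigma_ka_{kj}$, $k\in J$, are independent copies of $\zeta$. Condition on the rows outside $J$ and, for each column $j$, on the multiset
$$M_j=\{\sigma_ka_{kj}:k\in J\}.$$
These data determine the function $S_{J,\sigma}$, and hence $x$. Conditionally, the entries $\sigma_ia_{ij}$, $1\le j\le n$, are still independent, and the $j$-th has the empirical distribution of $M_j$.

Call column $j$ *balanced* if every value of $\zeta$ has relative frequency in $M_j$ at least half its probability. Columns are unbalanced independently, each with probability at most $Ce^{-cq}\le\alpha^2/(e^2n)$ if $C_2$ is large. So the set $T$ of unbalanced columns has $|T|\le\alpha^2$, except with probability $e^{-\alpha^2}$.

In a balanced column the conditional law is an equal mixture of the law of $\zeta$ and another law. By (3.1), the conditional expectation of $\chi(z\sigma_ia_{ij})$ then has modulus at most $\exp(-c\langle z\rangle^2)$ for all real $z$. Apply (3.2) and Lemma 3.1(1) to $x/\|x\|$, with $u=t+u_*$. This gives
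$$P(F(i,J,\sigma))\le C\sqrt L\,(t+u_*)+Ce^{-c\alpha^2}.$$

Substitute this in (4.1) and use $6^q\le CL^C$. Since $\log m\le n^{1/11}$ and $n/L^9\ge n^{2/11}$, the terms not involving $t$ total at most $\exp(-cn/L^9)$. ■

## 5. Probability of nonuniqueness

In this section $2n\le m\le Kn$, and constants may depend on $K$. Thus $\kappa$, $s/n$ and $\alpha/\sqrt n$ are bounded below, and $P(\mathcal G)\ge1-e^{-cn}$.

We show that if the solution is not unique, then $n-1$ columns of $A$ confine the multiplier vector to a short list. The remaining column is unlikely to be orthogonal to any vector on that list.

### (I) Residuals and multipliers

Let $A^{(j)}$ be $A$ with column $j$ deleted. Call $\lambda\in[-1,1]^m$ *basic* if at most $n$ of its entries lie in $(-1,1)$.

**Lemma 5.1** *For each $\gamma\in(0,1/4)$ there is $\delta\in(0,1/2)$ such that, for large $n$, the following hold with probability at least $1-e^{-cn}$.*

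1. *For every basis $B$ with $x_B$ spread, at most $\gamma n$ indices $i\notin B$ have $|r_i(x_B)|<\delta\|x_B\|$.*
2. *For every $j$ and every basic $\lambda$ with $A^{(j)T}\lambda=0$, at least $(1-\gamma)n$ entries satisfy $\delta\le|\lambda_i|\le1-\delta$.*

**Proof.** (1) Given $A_B$, the other residuals are independent. Since $D(x_B)\ge c\sqrt n$, (3.6) shows that each is smaller than $\delta\|x_B\|$ in absolute value with probability at most $C\delta$, for large $n$. The failure probability is at most $4^m(C\delta)^{\gamma n}$, which is less than $e^{-n}$ for small $\delta$.

(2) Suppose $\lambda$ violates the assertion. Round each entry at distance less than $\delta$ from $\{-1,0,1\}$ to that set. Round the other entries towards zero to multiples of $\delta$. The result $\lambda'$ belongs to a fixed set of at most $4^m(3/\delta)^{(1-\gamma)n}$ vectors, each with at least $m/2$ entries $\pm1$. On $\mathcal G$,
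$$\|A^{(j)T}\lambda'\|\le\|A\|\,\delta\sqrt m\le C\delta m.$$

For fixed $\lambda'$, the $n-1$ entries $Z_l$ of $A^{(j)T}\lambda'$ are independent. The Berry–Esseen theorem gives $Q(Z_l,\delta\sqrt m)\le C\delta$ for large $n$. By (3.3) and (3.5), the failure probability on $\mathcal G$ is at most
$$n\,4^m(3/\delta)^{(1-\gamma)n}e^{Cm}(C\delta)^{n-1},$$
which is less than $e^{-n}$ for small $\delta$ and large $n$. ■

The *pattern* of $\lambda\in[-1,1]^m$ is the vector $\nu\in\{-1,0,1\}^m$ obtained by replacing all entries in $(-1,1)$ by zero. Let $I$ be the zero set of $\nu$. The equation $A^{(j)T}\lambda=0$ reads
$$A_I^{(j)T}\lambda_I=-A^{(j)T}\nu. \tag{5.1}$$
If $A_I^{(j)}$ has independent rows, there is at most one solution $\lambda$ with pattern $\nu$. We call such a solution a *$j$-candidate*. Every $j$-candidate is basic, and the set of $j$-candidates depends only on $A^{(j)}$.

**Lemma 5.2** *There is $c_6>0$ such that, with probability at least $1-e^{-cn}$, every $j$-candidate $\lambda$, for every $j$, satisfies $Q(a^T\lambda,0)\le e^{-c_6n}$.*

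**Proof.** Apply Lemma 5.1 with $\gamma=1/5$, and let $\delta_0$ be the resulting constant. Every candidate then has $k=|I|\ge4n/5$. Moreover $v=\lambda_I$ satisfies $1\le\|v\|\le\sqrt n$ and is spread with parameters $s'=n/4$ and $\kappa'=\delta_0/2$.

In this proof we use Definition 3.1 with $s'$, $\kappa'$ and $\alpha'=c'\sqrt n$, where $c'$ will be small. Let $D_0=\exp(c\alpha'^2)\le e^n$, with $c$ as in (3.6).

Fix $j$, $\nu$ and a dyadic class of spread vectors with $R\le\|v\|\le2R$ and $D\le D(v)\le2D$, where $D\le D_0$. Put $u=\alpha'/D$. If a vector in this class solves (5.1) and $\mathcal G$ occurs, then some point $v_0$ of the net from Lemma 3.1(2) satisfies
$$\|A_I^{(j)T}v_0+A^{(j)T}\nu\|^2\le Cnu^2\|v_0\|^2.$$
The vector $A^{(j)T}\nu$ is independent of $A_I$. Apply (3.6), (3.3) and (3.5) to the first $k$ of the $n-1$ coordinates. The displayed event has probability at most $(Cu)^k$.

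Summing over the net gives $CD(Cc')^k$, where $C$ does not depend on $c'$. There are at most $n3^m$ pairs $(j,\nu)$ and $Cn\log n$ classes. So the total is less than $e^{-n}$ for small $c'$.

Outside these events every candidate has $D(\lambda_I)\ge D_0$. Now apply (3.6) with $u=1/D_0$. Adding the independent terms indexed outside $I$ cannot increase $Q$. ■

### (II) Leaving out one column

**Proof of Theorem 2.2.** Choose $\gamma$ so small that at most $e^{c_6n/2}$ patterns differ from a given one in at most $6\gamma n$ places. Take $\delta$ from Lemma 5.1.

For each $j$, consider problem (1.1) with $x_j$ fixed at zero. Whenever $A^{(j)}$ has rank $n-1$, let $\lambda^j$ be the multiplier vector of an optimal basis for this problem, chosen as a function of $A^{(j)}$. It is basic, it satisfies $A^{(j)T}\lambda^j=0$, and the optimal value of the problem is $-\epsilon^T\lambda^j$. Define a pattern $\nu^j$ by
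$$\nu_i^j=\begin{cases}\operatorname{sign}\lambda_i^j,&|\lambda_i^j|>1-\delta,\\0,&\text{otherwise}.\end{cases}$$
Column $j$ is independent of $\lambda^j$. So Hoeffding's inequality shows that, except with probability $e^{-cn}$,
$$|(A^T\lambda^j)_j|\le\gamma\delta^2n\qquad\text{for all }j. \tag{5.2}$$

Assume $\mathcal G$, (5.2) and the conclusions of Lemmas 5.1 and 5.2, and suppose that the solution is not unique. Then there are an optimal base point $x\ne0$ and another minimizer $x'$. By Lemma 3.3, $x$ is spread. Choose $j$ with $x_j'\ne x_j$. Let $B$ be an optimal basis at $x$, with multiplier vector $\lambda$. Let $\nu$ be the pattern of $\lambda$, with zero set $I\subseteq B$.

*(i) The vector $\lambda$ is a $j$-candidate.* We have
$$S(x')=S(x)=-\epsilon^T\lambda=\sum_i\lambda_ir_i(x').$$
Hence $r_i(x')=0$ for $i\in I$, and so $A_I(x'-x)=0$. Column $j$ of $A_I$ is therefore a combination of the other columns. Thus $A_I^{(j)}$ has the same rank as $A_I$, namely $|I|$.

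*(ii) The patterns $\nu$ and $\nu^j$ differ in at most $6\gamma n$ places.* Since $S(x)\le-\epsilon^T\lambda^j$, (5.2) gives
$$\sum_i\big(|r_i(x)|-\lambda_i^jr_i(x)\big)\le-x_j(A^T\lambda^j)_j\le\gamma\delta^2n\|x\|.$$
All terms on the left are nonnegative. An index $i\notin B$ with $|r_i(x)|\ge\delta\|x\|$ and $\nu_i^j\ne\nu_i$ contributes at least $\delta^2\|x\|$. There are therefore at most $\gamma n$ such indices. By Lemma 5.1(1), the patterns differ in at most $2\gamma n$ places outside $B$.

In particular, $\nu^j$ has at most $2\gamma n$ zeros outside $B$. By Lemma 5.1(2) it has at least $(1-\gamma)n$ zeros in all, so it has at most $3\gamma n$ nonzero entries in $B$. By the same lemma, $\nu$ has at most $\gamma n$ nonzero entries in $B$. This proves (ii).

*(iii) Conclusion.* For each $j$, list the $j$-candidates $\lambda$ with $Q(a^T\lambda,0)\le e^{-c_6n}$ whose pattern differs from $\nu^j$ in at most $6\gamma n$ places. This list depends only on $A^{(j)}$ and has at most $e^{c_6n/2}$ members. We have shown that, outside events of total probability $e^{-cn}$, nonuniqueness forces some column $j$ to be orthogonal to a member of its list. Conditioning on $A^{(j)}$ bounds the probability of this by
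$$n\,e^{c_6n/2}e^{-c_6n}\le e^{-cn}.\qquad■$$

## 6. Examples

In these examples $\zeta=\pm1$.

**Example 6.1** (a degenerate problem with a nondegenerate solution) Let $\beta=0$, $\epsilon_i=1$ for all $i$, and $m=3n$. Each of the $2n$ signed coordinate vectors satisfies about $3n/2$ equations exactly. By the rank argument in Lemma 3.2, all of them are degenerate base points with high probability. So the problem is degenerate in the sense of [13]. Since $\beta$ is not a base point, Corollary 2.1 shows that the solution is nevertheless unique and nondegenerate with probability at least $1-e^{-cn}$.

**Example 6.2** (both alternatives occur) If $\epsilon=0$ and $A$ has rank $n$, then $\hat x=\beta$ and all $m$ equations are active. This is the degenerate case met in [13, Example 5.3]. If fewer than $n$ errors vanish, $\beta$ is not a base point. In the range of Theorem 2.1, $\hat x$ then fits exactly $n$ observations with high probability, however many of the errors coincide.

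**Example 6.3** (an upper bound on $m$ is needed) Let $\epsilon_i=1$ for all $i$ and $m\ge n2^{n+2}$. With high probability every sign vector occurs at least twice as a row. Every base point, including $\hat x\ne\beta$, is then degenerate. So the conclusion of Theorem 2.1, which holds up to $m=\exp(n^{1/11})$, fails at $m=\exp(O(n))$. We have not determined the exact threshold.

## References

[1] I. Barrodale and F. D. K. Roberts, An improved algorithm for discrete $l_1$ linear approximation, *SIAM J. Numer. Anal.* 10 (1973), 839–848.

[2] P. Bloomfield and W. L. Steiger, *Least Absolute Deviations: Theory, Applications, and Algorithms*, Birkhäuser, Boston, 1983.

[3] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005), 4203–4215.

[4] D. L. Donoho and J. Tanner, Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing, *Phil. Trans. R. Soc. A* 367 (2009), 4273–4293.

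[5] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, On robust regression with high-dimensional predictors, *Proc. Natl. Acad. Sci. USA* 110 (2013), 14557–14562.

[6] C. G. Esseen, On the Kolmogorov–Rogozin inequality for the concentration function, *Z. Wahrsch. Verw. Gebiete* 5 (1966), 210–216.

[7] X. Hu, Z. Song and X. Wu, Sharp singularity asymptotics for discrete random matrices, arXiv:2609.39463, 2026.

[8] J. Kahn, J. Komlós and E. Szemerédi, On the probability that a random $\pm1$-matrix is singular, *J. Amer. Math. Soc.* 8 (1995), 223–240.

[9] R. Koenker, *Quantile Regression*, Cambridge University Press, 2005.

[10] M. Rudelson and R. Vershynin, The Littlewood–Offord problem and invertibility of random matrices, *Adv. Math.* 218 (2008), 600–633.

[11] U. Schneider and P. Tardivel, The geometry of uniqueness, sparsity and clustering in penalized estimation, arXiv:2004.09106, 2020.

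[12] R. Seidel, Small-dimensional linear programming and convex hulls made easy, *Discrete Comput. Geom.* 6 (1991), 423–434.

[13] M. Shi and M. A. Lukas, An $L_1$ estimation algorithm with degeneracy and linear constraints, *Comput. Statist. Data Anal.* 39 (2002), 35–55.

[14] R. J. Tibshirani, The lasso problem and uniqueness, *Electron. J. Stat.* 7 (2013), 1456–1490.

[15] K. Tikhomirov, Singularity of random Bernoulli matrices, *Ann. of Math.* 191 (2020), 593–634.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
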